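\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\setlist[enumerate]{label=(\alph*),noitemsep,topsep=3pt}

\begin{document}

\title{Instrumented Difference-in-Differences with Duration-Dependent Effects:\\ A LATE Theorem and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an instrument brings forward a treatment that some units would have taken later anyway, per-period Wald ratios can be negative even though every effect is positive. We determine which estimands keep a local average treatment effect (LATE) interpretation in instrumented difference-in-differences designs. We maintain monotonicity and parallel trends, and assume that each unit's effect is a function of accumulated treatment plus a function of calendar time. Both functions may vary arbitrarily across units. Under these assumptions, the summed reduced form divided by the summed first stage is a convex average of unit-level effects, whatever the selection on gains. For absorbing treatments, and under a richness condition on adoption delays, we prove the converse: every linear estimand with this property mixes cumulative ratios, and no estimand of any form can go beyond their range. We obtain the same characterization when selection on gains is restricted. A nonincreasing bound on the catch-up hazard gives an explicit family containing the per-period ratio and the cumulative ratio as its endpoints. Under further restrictions we derive sharp bounds on the event-study curve and identify present-value and long-run effects. Existing doubly robust estimators apply to the new ratios.
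\end{abstract}

\section{Introduction}

Instrumented difference-in-differences (IDiD) compares units exposed to an instrument with units that are not yet exposed. It divides the difference in outcome trends by the difference in treatment trends. \citet{miyaji} shows that this ratio is a local average treatment effect on the treated, $LATT(e,t)$, for exposure cohort $e$ in period $t$. \citet{rp} adds covariates and constructs doubly robust estimators of the ratio and its aggregates.

Both results assume no carryover: today's outcome depends on today's treatment only. Researchers who plot event studies usually believe that the length of treatment matters too. The Bloom-type result in \citet[Proposition 10]{rp} addresses this concern when unexposed units are never treated. The ratio is then a convex average of dynamic effects.

Often, however, unexposed units catch up. Patients assigned to medication have surgery later, and women whose first fertility treatment fails have children later. The reduced form then subtracts the early effects of late adopters from the late effects of early adopters. \citet{ft} show that the ratio can have the wrong sign. The standard repair removes the early effects recursively, which requires late adopters to have the same average effects as the original compliers. Restrictions of this kind are what the LATE theorem of \citet{ia} was meant to avoid.

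This paper asks which estimands remain averages of causal effects when there is carryover, catch-up and unrestricted heterogeneity across units. Our restriction on effects operates within a unit: duration and calendar time enter additively.

\paragraph{Contributions}
The first contribution is a LATE theorem. Weight the reduced form and the first stage $h$ periods after exposure by $a_h$. Under additivity and the usual IDiD assumptions, their ratio is a convex average of effects whenever
\[
a_h\ \ge\ \Ex[a_{h+W}]\qquad\text{for all }h,
\]
for every admissible distribution of the catch-up delay $W$. If all distributions are admissible, the condition says that the weights are nonnegative and nonincreasing. Treatment need not be absorbing.

The second contribution is a converse, for absorbing treatments under a richness condition on delays. The displayed condition is also necessary. Moreover, the ratios that satisfy it span exactly the set of numbers that the observed distribution guarantees to lie within the range of effects. This classifies the usual aggregation schemes. Complier-weighted averages over time within a cohort survive carryover. Event-study aggregates beyond the impact period do not, once catch-up after one period is possible.

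The third contribution is to solve the condition. If the catch-up hazard given a unit's effects is bounded by a nonincreasing sequence, the valid weights are generated by one renewal sequence. For a constant bound $\lambda$ the generating estimands are
\begin{equation}\label{eq:intro}
\frac{\bar r_h+\lambda(\bar r_0+\dots+\bar r_{h-1})}{\bar f_h+\lambda(\bar f_0+\dots+\bar f_{h-1})},
\end{equation}
where $\bar r_h$ is the reduced form and $\bar f_h$ the first stage. The Bloom case is $\lambda=0$, and $\lambda=1$ restricts nothing. For absorbing treatments with nonnegative effects that depend on duration only, we also bound the event-study curve. With immediate compliance, constant hazard bounds and the richness condition, its identified set is an explicit rectangle.

\paragraph{Related literature}
The closest paper is \citet{ft}, who establish the negative weights and give recursive identification under homogeneity restrictions, as well as bounds. The recursion appears in \citet{cfr}, and \citet{jcd} develop a deconvolution estimator for point processes. \citet{afghty} identify average \emph{increments} of the effect curve and add them up under an ignorability condition that links complier groups. \citet{ss} identify dynamic LATEs with sequential instruments under one-sided noncompliance. Our averages concern \emph{levels} of the effect curve, allow two-sided noncompliance, and do not equate effects across groups.

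Ratios of sums are familiar. They appear as cumulative multipliers \citep{rz}, as total effects per unit of treatment \citep{dcdh}, and in discounted form as marginal policy effects \citep{gw}. Once outcomes are summed, our argument for equal weights is close to that of \citet{ai}. To our knowledge, the interpretation as an average of duration-specific effects, the converse, the robustness of the recursion to a hazard bound, and the sharp rectangle are new. The criterion we impose on estimands follows the weakly causal estimands of \citet{bbmt}. Lemma~\ref{lem:kaluza} is a classical fact about power series \citep{kaluza,hardy}, which we prove for completeness.

\paragraph{Organization of the paper}
Section~\ref{sec:id} contains the identification results. Section~\ref{sec:est} treats estimation and inference, and Section~\ref{sec:ex} gives two examples. The proofs are in Appendix~\ref{sec:proofs}.

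\paragraph{Notation}
We write $\Ex_e$ and $P_e$ for expectation and probability within cohort $e$. For a function $g$ of the covariates, $\bar g=\Ex_e[g(X)]$. The cohort subscript is dropped when $e$ is fixed, and $x_+=\max(x,0)$.

\section{Identification}\label{sec:id}

\subsection{Setup}

A unit has covariates $X$ and an exposure date $E\in\{2,\dots,\cT,\infty\}$. Its binary treatment path is $D(e)=(D_t(e))_{t\ge1}$ if it is first exposed in period $e$, and $D(\infty)$ if it is never exposed. Its outcome under treatment path $d$ is $Y_t(d)$, so exposure affects outcomes only through treatment. We observe $X$, $E$, $D_t=D_t(E)$ and $Y_t=Y_t(D(E))$ for $t\le\cT$. Outcomes and effects are integrable.

Let $N_t(d)=\sum_{s<t}d_s$ count earlier treated periods. We call this the \emph{duration}. For an absorbing treatment it is the time since adoption.

\subsection{Identifying assumptions}

\begin{assumption}[Duration-dependent effects]\label{a:eff}
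There are unit-specific functions $\beta$ and $\gamma$ such that
\[
Y_t(d)=Y_t(0)+d_t\,\tau(N_t(d),t),\qquad \tau(k,t)=\beta(k)+\gamma(t).
\]
\end{assumption}

The random functions $\beta$ and $\gamma$ can have any shape and any dependence on covariates, untreated outcomes and treatment paths. No carryover is the special case $\beta\equiv0$. The \emph{effect range} is the interval between the essential infimum and supremum of $\tau(k,t)$ over units, $0\le k<\cT$ and $1\le t\le\cT$. It refers to all such pairs $(k,t)$, including pairs that cannot occur within the sample period.

\begin{assumption}[No anticipation and monotonicity]\label{a:mono}
Almost surely, $D_t(e)=D_t(\infty)$ for $t<e$ and $D_t(e)\ge D_t(\infty)$ for $t\ge e$.
\end{assumption}

\begin{assumption}[Conditional parallel trends and overlap]\label{a:pt}
For $V_t=Y_t(D(\infty))$ and for $V_t=D_t(\infty)$, the mean $\Ex[V_t-V_{t-1}\mid X,E]$ does not depend on $E$, for $2\le t\le\cT$. Also, $P(E=\infty\mid X)$ is bounded away from zero.
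\end{assumption}

Fix a cohort $e$ and put $H=\cT-e$. The reduced form and first stage at horizon $h\in\{0,\dots,H\}$ are
\[
r_h(X)=\Ex_e[Y_{e+h}(D(e))-Y_{e+h}(D(\infty))\mid X],\qquad
f_h(X)=\Ex_e[D_{e+h}(e)-D_{e+h}(\infty)\mid X].
\]
Under Assumptions~\ref{a:eff}--\ref{a:pt} they equal conditional differences-in-differences between periods $e-1$ and $e+h$, with never-exposed or not-yet-exposed controls. They are therefore identified from panel data, and from repeated cross-sections of the same population. The estimand for $LATT(e,e+h)$ in \citet{rp} is $\bar r_h/\bar f_h$.

\paragraph{Delays}
Let $e+A_k$ be the date of the unit's $(k+1)$th treated period along $D(e)$, and let $e+B_k$ be that date along $D(\infty)$. Either may be infinite. Assumption~\ref{a:mono} gives $A_k\le B_k$, with equality if $A_k<0$. Call duration $k$ \emph{advanced} if $A_k<B_k$ and $A_k\le H$. Its \emph{delay} is $W_k=B_k-A_k$, recorded as $\infty$ if it exceeds $H$.

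For an absorbing treatment, let $e+G^1$ and $e+G^0$ be the adoption dates with and without exposure. Then $A_k=G^1+k$ and $B_k=G^0+k$, so all advanced durations share one delay $W$. The \emph{impact compliers} are $I=\{G^1=0<G^0\}$, and $P_e(I\mid X)=f_0(X)$.

For each cohort, the researcher chooses a nonempty polytope $\cW$ of distributions on $\{1,\dots,H,\infty\}$.

\begin{assumption}[Selection on gains]\label{a:sel}
In cohort $e$, given that $k$ is advanced and given $(A_k,X,\beta,\gamma)$, the distribution of $W_k$ belongs to $\cW$.
\end{assumption}

Our leading choice is the set of all distributions, for which Assumption~\ref{a:sel} is vacuous. More generally, let
\[
\cW(\lambda)=\{Q:\ Q(W=j)\le\lambda_j\,Q(W\ge j),\ j=1,\dots,H\},\qquad\lambda_j\in[0,1].
\]
Here, whatever a unit stands to gain, its hazard of catching up after $j$ periods is at most $\lambda_j$. Taking $\lambda\equiv1$ gives all distributions. One-sided compliance permits $\lambda\equiv0$. Another choice bounds the likelihood ratio to a reference distribution, as in \citet{tan}.

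The next assumption is used only for converse and sharpness results. Let $P_X$ be the distribution of $W$ among impact compliers with covariates $X$.

\begin{assumption}[Richness]\label{a:rich}
Treatment is absorbing. For some $c_0\in(0,1)$, almost surely in each exposed cohort, $f_0(X)\ge c_0$ and $(P_X-c_0Q)/(1-c_0)\in\cW$ for every $Q\in\cW$.
\end{assumption}

Thus $P_X$ lies uniformly in the relative interior of $\cW$. When $\cW$ is unrestricted, this means that each delay has probability at least $c_0$.

\subsection{A LATE theorem with carryover}

Let $a=(a_0,\dots,a_H)$, and set $a_h=0$ for $h>H$, including $h=\infty$. Borrowing a term from potential theory, call $a$ \emph{excessive} if
\begin{equation}\label{eq:exc}
a_h\ \ge\ \sum_{j\ge1}Q(j)\,a_{h+j}\qquad\text{for all }0\le h\le H\text{ and }Q\in\cW.
\end{equation}
Backward induction shows that excessive vectors are nonnegative. When $\cW$ is unrestricted, \eqref{eq:exc} is equivalent to $a_0\ge\dots\ge a_H\ge0$.

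The condition comes from regrouping the reduced form by duration. Write $\Delta_h=D_{e+h}(e)-D_{e+h}(\infty)$. The term $\beta(k)$ enters the exposed outcome once, at horizon $A_k$, and the unexposed outcome once, at horizon $B_k$. Hence, for every unit,
\begin{equation}\label{eq:key}
\sum_h a_h\{Y_{e+h}(D(e))-Y_{e+h}(D(\infty))\}
=\sum_{k\text{ advanced}}(a_{A_k}-a_{A_k+W_k})\,\beta(k)+\sum_h a_h\Delta_h\,\gamma(e+h).
\end{equation}
Each negative term is paired with a positive term for the same unit and the same duration. This is why no comparison of effects across units is needed.

\begin{proposition}[LATE theorem]\label{p:late}
Suppose Assumptions~\ref{a:eff}--\ref{a:sel} hold and $a$ is excessive. There are random weights $\omega(k,t)\ge0$, which vanish unless $D_t(e)>D_t(\infty)$, such that almost surely
\[
a'r(X)=\Ex_e\Big[\sum_{k,t}\omega(k,t)\,\tau(k,t)\Bigm|X\Big],\qquad
a'f(X)=\Ex_e\Big[\sum_{k,t}\omega(k,t)\Bigm|X\Big].
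\]
So $a'\bar r/a'\bar f$ is a convex average of complier effects whenever $a'\bar f>0$. For nonnegative, nonincreasing $a$, Assumptions~\ref{a:eff}--\ref{a:pt} suffice.
\end{proposition}

\noindent Proof in Section~\ref{pf:late}.

\medskip
To state the converse, call a joint distribution of all potential variables that satisfies Assumptions~\ref{a:eff}--\ref{a:sel} a \emph{structure}. Its \emph{design} is the distribution of $X$, $E$ and the treatment paths. A \emph{linear estimand} is
\[
\theta_a=\sum_{e}P(E=e)\,\Ex_e[a_e(X)'r_e(X)],\qquad\text{where}\qquad \sum_eP(E=e)\,\Ex_e[a_e(X)'f_e(X)]=1.
\]
The bounded weights $a_e(X)$ may depend on the design. Call $\theta_a$ \emph{sensible} if it lies in the effect range of every structure with the true design.

For each cohort and covariate value, consider the smallest and largest values of $a'r_e(X)/a'f_e(X)$ over excessive $a$ with $a'f_e(X)>0$. Let $\underline\theta$ be the essential infimum of the smallest values, over cohorts and covariates. Let $\overline\theta$ be the essential supremum of the largest values. Both are identified.

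\begin{proposition}[Converse]\label{p:conv}
Suppose Assumptions~\ref{a:eff}--\ref{a:rich} hold.
\begin{enumerate}
\item A linear estimand is sensible if and only if $a_e(X)$ is excessive almost surely in every cohort.
\item A real number lies in the effect range of every structure that generates the observed panel distribution if and only if it lies in $[\underline\theta,\overline\theta]$.
\end{enumerate}
\end{proposition}

\noindent Proof in Section~\ref{pf:conv}.

\medskip
Part (b) covers every functional of the data. Nonlinear transformations, comparisons between cohorts and the joint distribution of outcomes and adoption dates cannot enlarge the interval.

\begin{remark}[The role of additivity]
Some restriction on the interaction of duration and date is necessary. Suppose $\tau(k,t)$ is unrestricted and $j\ge1$. Giving impact compliers the effect $\one\{k=j,\,t=e+j\}$ produces a reduced form equal to $f_0$ at horizon $j$ and zero elsewhere. Giving them $\one\{k=0,\,t=e+j\}$ produces $-P_e(I,W=j\mid X)$ there instead. A sensible estimand must then have $a_j=0$ wherever delay $j$ occurs among impact compliers.

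Small interactions have small consequences. Drop additivity, keep Assumption~\ref{a:mono}, and suppose $|\tau(k,t+1)-\tau(k,t)|\le\eta$. The unit-level reduced form summed through horizon $h$ is
\[
\sum_{k:\,A_k\le h<B_k}\tau(k,e+A_k)+\sum_{k:\,B_k\le h}\{\tau(k,e+A_k)-\tau(k,e+B_k)\}.
\]
The first sum has $M_h=\sum_{j\le h}\Delta_j$ terms. The second is at most $\eta\sum_{j<h}M_j\le\eta hM_h$ in absolute value. So the cumulative ratio is within $\eta h$ of a convex average of realized effects.
\end{remark}

\subsection{Adjusted Wald ratios}

Set $u_m=0$ for $m<0$, and define
\begin{equation}\label{eq:bell}
u_0=1,\qquad u_m=\max_{Q\in\cW}\sum_{j=1}^mQ(j)\,u_{m-j},\quad 1\le m\le H.
\end{equation}
Let $a^{(h)}$ have entries $a^{(h)}_j=u_{h-j}$. The adjusted reduced form, first stage and Wald ratio are
\[
R_h=\sum_{j\le h}u_{h-j}r_j,\qquad F_h=\sum_{j\le h}u_{h-j}f_j,\qquad\theta(e,h)=\bar R_h/\bar F_h,
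\]
with $F_{-1}=0$.

\begin{proposition}[Generators]\label{p:gen}
\leavevmode
\begin{enumerate}
\item Each $a^{(h)}$ is excessive, and every excessive $a$ satisfies $a\ge a_h\,a^{(h)}$ coordinatewise.
\item Let $\cW=\cW(\lambda)$ with $\lambda_1\ge\dots\ge\lambda_H$, and put $q_j=\lambda_j\prod_{i<j}(1-\lambda_i)$. Then
\begin{equation}\label{eq:rec}
R_h=r_h+\sum_{j=1}^hq_jR_{h-j},\qquad F_h=f_h+\sum_{j=1}^hq_jF_{h-j},
\end{equation}
and the excessive vectors are exactly the nonnegative combinations of $a^{(0)},\dots,a^{(H)}$.
\item Suppose Assumptions~\ref{a:eff}--\ref{a:sel} hold, treatment is absorbing and $f_0(X)>0$. Conditionally on $X$, the ratio $R_h/F_h$ gives $\beta(k)$ in \eqref{eq:key} the total weight $(F_{h-k}-F_{h-k-1})/F_h$, for $0\le k\le h$. The weight on $\beta(h)$ is $f_0/F_h$ and falls on impact compliers. No excessive vector gives their $\beta(h)$ a larger share.
\end{enumerate}
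\end{proposition}

\noindent Proof in Section~\ref{pf:gen}.

\medskip
For a constant bound $\lambda$, we have $u_m=\lambda$ for all $m\ge1$, which gives \eqref{eq:intro}. With $\lambda=1$, Propositions~\ref{p:conv} and~\ref{p:gen} show that the sensible linear estimands are exactly the mixtures of cumulative Wald ratios over horizons, cohorts and covariate values.

\begin{remark}
Equation \eqref{eq:rec} has the form of the recursion in \citet{cfr} and \citet{ft}. Those papers use the population catch-up probabilities and restrict heterogeneity. Part (b) shows that the recursion tolerates selection on gains if it is run with a nonincreasing upper bound on the hazard, and if the first stage is adjusted in the same way. Part (c) gives a testable implication of the bound: $F_h$ must be nondecreasing in $h$.
\end{remark}

\subsection{Aggregated effects}

An aggregate $\sum_{e,h} w(e,e+h)\,\bar r_{e,h}/\bar f_{e,h}$ with weights summing to one is a linear estimand. Within each cohort, $a_h$ is proportional to $w(e,e+h)/\bar f_h$. Table~\ref{tab} applies Proposition~\ref{p:conv}(a) to the schemes in Table 1 of \citet{rp}, which build on \citet{csa}.

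\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Estimand & $a_h$ within a cohort & Sensible?\\
\midrule
Impact ratio $LATT(e,e)$ & $\one\{h=0\}$ & Yes\\
Ratio at horizon $l\ge1$, or event study $\theta^{IV}_{es}(l)$ & $\one\{h=l\}$ & No\\
Calendar average $\theta^{IV}_c(t)$ with a cohort $e<t$ & $\one\{h=t-e\}$ & No\\
Complier-weighted $\theta^{IV}_{sel}(e)$, $\theta^{o,IV}_{sel}$ & constant & Yes\\
Equally weighted $\theta_{sel}(e)$, $\theta^{o}_{sel}$, $\theta^{o,IV}_W$ & $1/\bar f_h$ & Iff $\bar f_h$ is nondecreasing\\
\bottomrule
\end{tabular}
\caption{Aggregation schemes under Assumptions~\ref{a:eff}--\ref{a:rich} with $\cW$ unrestricted. The last condition must hold in every cohort used.}\label{tab}
\end{table}

The two negative entries persist for any $\cW$ that allows a delay of one period. Indeed, \eqref{eq:exc} then requires an estimand that uses a horizon to use every earlier horizon of the same cohort.

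\subsection{Event-study parameters}

For an absorbing treatment with $\gamma\equiv0$, the event-study curve of the impact compliers is
\[
\xi_h=\Ex_e[\beta(h)\mid I],\qquad h=0,\dots,H.
\]
It follows one population over time. We bound it under a sign restriction in the spirit of \citet{manski}. Write $C_h=\sum_{j\le h}r_j$ and $C_{-1}=0$.

\begin{proposition}[Sharp bounds]\label{p:box}
Suppose Assumptions~\ref{a:eff}--\ref{a:rich} hold. Maintain in addition that $\gamma\equiv0$ and $\beta\ge0$.
\begin{enumerate}
\item We have $\xi_h\le\bar R_h/\bar f_0$ for every $h$. If $\cW=\cW(\lambda)$ with $\lambda$ nonincreasing, a single structure that generates the observed distribution attains all these bounds.
\item Suppose compliance is immediate, so that $G^1<G^0$ implies $G^1=0$. Let $\cW$ consist of the distributions whose hazards at $j=1,\dots,H$ lie between constants $\lambda^-$ and $\lambda^+$. Then the identified set for $(\xi_0,\dots,\xi_H)$ is
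\[
\prod_{h=0}^H\left[\frac{\Ex_e[(r_h+\lambda^-C_{h-1})_+]}{\bar f_0},\ \frac{\bar r_h+\lambda^+\bar C_{h-1}}{\bar f_0}\right].
\]
\end{enumerate}
\end{proposition}

\noindent Proof in Section~\ref{pf:box}.

\medskip
The bounds are finite even when selection is unrestricted and effects have no known upper bound. Some dynamic parameters are point identified without restrictions on sign or selection.

\begin{proposition}[Point identification]\label{p:point}
Suppose Assumptions~\ref{a:eff}--\ref{a:pt} hold, treatment is absorbing and $\bar f_0>0$. Let $\theta^{cum}_h=\sum_{j\le h}\bar r_j/\sum_{j\le h}\bar f_j$.
\begin{enumerate}
\item If $\bar f_j=0$ for $1\le j\le h$, then $\theta^{cum}_h=\Ex_e[\tau(h,e)\mid I]$.
\item Let $\cT=\infty$, $\gamma\equiv0$ and $\beta$ be uniformly bounded. For $\rho\in(0,1)$, put $w=\rho^{G^1}-\rho^{G^0}\ge0$. Then
\[
\frac{\sum_h\rho^h\bar r_h}{\sum_h\rho^h\bar f_h}=\frac{\Ex_e\big[w\,(1-\rho)\sum_k\rho^k\beta(k)\big]}{\Ex_e[w]}.
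\]
\item In the setting of (b), let $L=\sum_h\Delta_h$. If $\Ex_e[L]<\infty$ and $\beta(k)\to\beta(\infty)$ almost surely, then $\theta^{cum}_h\to\Ex_e[L\beta(\infty)]/\Ex_e[L]$.
\end{enumerate}
\end{proposition}

\noindent Proof in Section~\ref{pf:other}.

\medskip
Part (b) is a LATE for the annuitized lifetime effect of adoption. Part (c) shows that an instrument that changes only the timing of adoption identifies a long-run effect, although the per-period first stage vanishes.

\begin{remark}[Neighbouring cohorts]
Staggered exposure can supply the one-period first stage needed in part (a). Suppose exposure dates are randomly assigned given $X$, with overlap between cohorts $e$ and $e+1$. Suppose also that take-up depends on the instrument only through its current value, so that $D(e)$ and $D(e+1)$ differ only in period $e$. Comparing these two cohorts identifies $r$ and $f$ with $D(e+1)$ in place of $D(\infty)$. The proof of (a) then identifies $\Ex_e[\tau(h,e)\mid I]$ at every horizon.
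\end{remark}

\section{Estimation and inference}\label{sec:est}

The numerator and denominator of the doubly robust estimand in \citet{rp} equal $\bar r_h$ and $\bar f_h$ when either the propensity score or the control regressions are correct. That argument concerns observed variables only, so carryover does not affect it. Let $\hat m=(\hat r',\hat f')'$ collect the corresponding estimators, from either sampling scheme. For fixed excessive weights with $a'\bar f>0$, the estimator $a'\hat r/a'\hat f$ inherits their double robustness.

Inference can follow \citet{ar}. Put $b(\theta)=(a',-\theta a')'$ and
\[
\mathcal C_n=\big\{\theta:\ n\{b(\theta)'\hat m\}^2\le\chi^2_{1,1-\alpha}\,b(\theta)'\hat\Sigma\,b(\theta)\big\}.
\]

\begin{proposition}\label{p:inf}
Consider a sequence of distributions with moments $m_n=(\bar r_n',\bar f_n')'$ and $a'\bar f_n>0$. Suppose $\sqrt n(\hat m-m_n)\to_dN(0,\Sigma)$ and $\hat\Sigma\to_p\Sigma$, with $\Sigma$ positive definite. Then $\mathcal C_n$ covers $a'\bar r_n/a'\bar f_n$ with probability tending to $1-\alpha$, even if $a'\bar f_n\to0$.
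\end{proposition}

\noindent Proof in Section~\ref{pf:other}.

\section{Examples}\label{sec:ex}

Both examples are exact population calculations.

\paragraph{Example 1: Selection on gains}
Exposure is random. A quarter of the units adopt immediately if exposed and one period later otherwise, and their effects by duration are $(8,1,1)$. Another quarter adopt immediately if exposed and never otherwise, with effects $(1,1,1)$. The rest never adopt. Then $\bar f=(\frac12,\frac14,\frac14)$ and $\bar r=(\frac94,-\frac32,\frac14)$.

\begin{center}
\begin{tabular}{lrrr}
\toprule
 & $h=0$ & $h=1$ & $h=2$\\
\midrule
Event-study curve $\xi_h$ & 4.5 & 1 & 1\\
Per-period Wald ratio & 4.5 & $-6$ & 1\\
Recursion with population catch-up probabilities & 4.5 & $-0.75$ & 0.125\\
Cumulative Wald ratio & 4.5 & 1 & 1\\
\bottomrule
\end{tabular}
\end{center}

Every complier effect is at least one, yet both existing estimands are negative at $h=1$. The cumulative ratio stays in the effect range, as it must. Its exact agreement with $\xi_h$ is special to this example.

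\paragraph{Example 2: The cost of a conservative bound}
Suppose compliance is immediate and the population catch-up hazard is a constant $\lambda_0>0$. Then $f_h=f_0(1-\lambda_0)^h$. A researcher who uses the bound $\lambda\ge\lambda_0$ obtains
\[
F_h/f_0=(1-\lambda_0)^h+\frac{\lambda}{\lambda_0}\{1-(1-\lambda_0)^h\}\le\frac{\lambda}{\lambda_0}.
\]
By Proposition~\ref{p:gen}(c), the weight on duration $h$ is at least $\lambda_0/\lambda$ at every horizon. Allowing hazards 25 percent above the population rate therefore keeps at least 80 percent of the weight on the intended duration.

\section{Conclusion}

When duration and date enter each unit's effect additively, a LATE interpretation survives carryover and two-sided noncompliance. It belongs to ratios that carry earlier reduced forms forward. For absorbing treatments with sufficiently varied delays, we have characterized all such estimands. Researchers who doubt the no-carryover assumption can report \eqref{eq:intro} for several values of $\lambda$, using estimates they already have.

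The converse and sharpness results use only mean parallel trends and no restrictions on the support of outcomes. Bounded outcomes or distributional assumptions may give more information, and we have not characterized those cases.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The LATE theorem}\label{pf:late}

\begin{proof}[Proof of Proposition~\ref{p:late}]
Let $\mathcal G=\sigma(X,\beta,\gamma)$, and define
\[
b_k=\Ex_e[\one\{k\text{ advanced}\}(a_{A_k}-a_{A_k+W_k})\mid\mathcal G],\qquad c_h=a_h\Ex_e[\Delta_h\mid\mathcal G].
\]
Condition further on $k$ being advanced and on $A_k$. Assumption~\ref{a:sel} and \eqref{eq:exc} then give $b_k\ge0$. Monotonicity and $a\ge0$ give $c_h\ge0$.

The regrouping in \eqref{eq:key}, applied with $\beta\equiv1$ and $\gamma\equiv0$, shows that every unit satisfies
\[
\sum_ha_h\Delta_h=\sum_{k\text{ advanced}}(a_{A_k}-a_{A_k+W_k}).
\]
Hence $\sum_kb_k=\sum_hc_h=:\mu$, and $\Ex_e[\mu\mid X]=a'f(X)$.

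Put $\omega(k,e+h)=b_ka_h\Delta_h/\mu$ when $\mu>0$, and zero otherwise. These weights are nonnegative and vanish when $\Delta_h=0$. Given $\mathcal G$, their sum has mean $\mu$, and
\[
\Ex_e\Big[\sum_{k,h}\omega(k,e+h)\{\beta(k)+\gamma(e+h)\}\Bigm|\mathcal G\Big]=\sum_kb_k\beta(k)+\sum_hc_h\gamma(e+h).
\]
This also holds when $\mu=0$, since all $b_k$ and $c_h$ then vanish. By \eqref{eq:key}, the right side has conditional mean $a'r(X)$ given $X$. For the last claim, take $\cW$ unrestricted.
\end{proof}

\subsection{The converse}\label{pf:conv}

\begin{lemma}\label{lem:build}
Suppose Assumptions~\ref{a:eff}--\ref{a:rich} hold, and fix a cohort. Take a constant $c$, integrable functions $y_k(X)\ge0$, and measurable choices $Q_k=Q_k(\cdot\mid X)\in\cW$, for $0\le k\le H$. Keeping the design, one can assign effects $\tilde\beta\ge c$ and $\tilde\gamma\equiv0$ that satisfy Assumption~\ref{a:sel} and
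\begin{equation}\label{eq:build}
\Ex_e[\one_I\{\tilde\beta(k)-c\}\mid X]=y_k,\qquad
\tilde r_h=cf_h+y_h-\sum_{k<h}y_kQ_k(h-k).
\end{equation}
If $\tilde r=r$, untreated outcomes can be chosen so that Assumption~\ref{a:pt} and the observed distribution are preserved.
\end{lemma}

\begin{proof}
Give an impact complier with delay $j$ the random label $k\in\{0,\dots,H\}$ with probability
\[
\frac{c_0Q_k(j)}{(H+1)P_X(j)}.
\]
All remaining units are unlabelled. The average $\bar Q$ of the $Q_k$ belongs to $\cW$, so Assumption~\ref{a:rich} gives $c_0\bar Q\le P_X$. The probabilities therefore sum to at most one.

Given $X$, label $k$ has probability $p=c_0f_0/(H+1)$ and delay distribution $Q_k$. Unlabelled impact compliers have delay distribution $(P_X-c_0\bar Q)/(1-c_0)$, which lies in $\cW$. For advanced units with $G^1>0$, the delay distribution given $(X,G^1)$ is a mixture of the distributions in the original Assumption~\ref{a:sel}. It too lies in $\cW$.

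Set $\tilde\beta(k)=c+\one\{\text{label}=k\}\,y_k/p$ for $k\le H$, and $\tilde\beta(k)=c$ for $k>H$. These effects are functions of $X$ and the label. Since $\cW$ is closed under mixtures, Assumption~\ref{a:sel} holds. The constant $c$ contributes $cf_h$ to the reduced form. Label $k$ contributes a further $y_k$ at horizon $k$ and $-y_kQ_k(j)$ at horizon $k+j$. This proves \eqref{eq:build}.

Finally, put $\tilde Y_t(0)=Y_t-D_t\tilde\beta(N_t(D))$. Observed outcomes are unchanged. The new unexposed outcome equals $Y_t$ before period $e$. In period $e+h$ it has conditional mean $\Ex_e[Y_{e+h}\mid X]-\tilde r_h$. If $\tilde r=r$, all means in Assumption~\ref{a:pt} are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:conv}]
For $0\le k\le H$ and a vertex $Q$ of $\cW$, define the vector $g^{k,Q}$ by
\[
g^{k,Q}_h=\one\{h=k\}-\one\{h>k\}\,Q(h-k).
\]
There are finitely many such vectors, and $a$ is excessive exactly when $a'g^{k,Q}\ge0$ for all of them. The excessive vectors thus form a finitely generated cone. Applying Proposition~\ref{p:late} to its generators shows that, almost surely, the following holds for all excessive $a$ at once. If $a'f(X)>0$, then $a'r(X)/a'f(X)$ lies in the effect range. If $a'f(X)=0$, then $a'r(X)=0$. Since $r$ and $f$ are identified, this proves sufficiency in both parts.

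\emph{Necessity in (a).} Suppose $a_e(X)$ fails to be excessive with positive probability. Then for some $k$ and some vertex $Q$, the event $a_e(X)'g^{k,Q}<0$ has positive probability in cohort $e$. Apply Lemma~\ref{lem:build} with $c=0$, $Q_k=Q$, $y_k$ the indicator of this event, and all other $y$'s zero. Give the other cohorts zero effects. Choose untreated outcomes so that $Y_t(D(\infty))=0$ for every unit, which ensures parallel trends in the outcome. All effects are now nonnegative, while
\[
\theta_a=P(E=e)\,\Ex_e[y_k(X)\,a_e(X)'g^{k,Q}]<0.
\]

\emph{Necessity in (b).} Take a number below $\underline\theta$. Then $c=\underline\theta$ is finite. Almost surely in each cohort, $a'(r-cf)\ge0$ for every excessive $a$. By Farkas' lemma, $r-cf$ is a nonnegative combination of the vectors $g^{k,Q}$.

By Carath\'eodory's theorem for cones, the combination can use a linearly independent subset. For each $X$, take the first subset that works in a fixed ordering. The coefficients are then measurable and bounded by a constant times $\|r-cf\|$, so they are integrable.

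For each $k$, let $y_k$ be the sum of the coefficients on the vectors $g^{k,Q}$. Let $Q_k$ be the corresponding average of vertices, or any vertex if $y_k=0$. Lemma~\ref{lem:build} now gives $\tilde r=r$. Apply it in every exposed cohort. Give never-exposed units the constant effect $c$ and untreated outcomes $Y_t-cD_t$. The resulting structure generates the observed distribution and has no effect below $c$, so its effect range excludes the chosen number. Numbers above $\overline\theta$ are handled by changing the sign of the outcome.
\end{proof}

\subsection{Adjusted Wald ratios}\label{pf:gen}

\begin{lemma}\label{lem:kaluza}
Let $\lambda$ be nonincreasing and $q_j=\lambda_j\prod_{i<j}(1-\lambda_i)$. Define $u_0=1$ and $u_m=\sum_{j=1}^mq_ju_{m-j}$. Then for every $Q\in\cW(\lambda)$ and $0\le m\le H$,
\[
\kappa_m:=u_m-\sum_{j=1}^mQ(j)u_{m-j}\ge0.
\]
\end{lemma}

\begin{proof}
Let $p_m=Q(W>m)$ and $s_m=\prod_{i\le m}(1-\lambda_i)$. Work with generating functions modulo $z^{H+1}$. We have
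\[
u(z)=\frac1{1-q(z)},\qquad 1-q(z)=(1-z)s(z),\qquad 1-Q(z)=(1-z)p(z).
\]
Since $\kappa(z)=u(z)\{1-Q(z)\}$, it follows that $\sum_{i\le m}\kappa_is_{m-i}=p_m$. From this equation subtract $1-\lambda_m$ times the equation for $m-1$. For $m\ge1$ this gives
\[
\kappa_m=\{p_m-(1-\lambda_m)p_{m-1}\}+\sum_{i<m}\kappa_i\,s_{m-1-i}\,(\lambda_{m-i}-\lambda_m).
\]
The first term is nonnegative by the hazard bound, and $\lambda_{m-i}\ge\lambda_m$. Induction from $\kappa_0=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gen}]
(a) At positions below $h$, condition \eqref{eq:exc} for $a^{(h)}$ follows from \eqref{eq:bell}. At the other positions its right side is zero. Now let $a$ be excessive. The bound $a_j\ge a_hu_{h-j}$ holds for $j\ge h$ because $a\ge0$. For $j<h$, backward induction gives
\[
a_j\ge\max_{Q\in\cW}\sum_iQ(i)a_{j+i}\ge a_h\max_{Q\in\cW}\sum_iQ(i)u_{h-j-i}=a_hu_{h-j}.
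\]

(b) The distribution $q$, with its remaining mass at $\infty$, belongs to $\cW(\lambda)$. By Lemma~\ref{lem:kaluza}, its renewal sequence solves \eqref{eq:bell}. This gives \eqref{eq:rec}. Consider the linear map $a\mapsto v$ defined by $v_h=a_h-\sum_jq_ja_{h+j}$. It is triangular with unit diagonal, and it sends $a^{(h)}$ to the $h$th unit vector. Hence $a=\sum_hv_ha^{(h)}$. If $a$ is excessive, then $v\ge0$. Conversely, nonnegative combinations of the $a^{(h)}$ are excessive by (a).

(c) Put $z_m=\Ex_e[\one\{G^1<G^0\}(u_{m-G^1}-u_{m-G^0})\mid X]$, which is zero for $m<0$. Since $A_k=G^1+k$ and $B_k=G^0+k$, the mean coefficient of $\beta(k)$ in \eqref{eq:key} under $a^{(h)}$ is $z_{h-k}$. The coefficients sum to $F_h$, so $z_m=F_m-F_{m-1}$. The coefficient of $\beta(h)$ is exactly $\one_I$. For any excessive $a$ with $a'f>0$, the share of impact compliers at duration $h$ is
\[
\frac{\Ex_e[\one_I(a_h-a_{h+W})\mid X]}{a'f}\le\frac{a_hf_0}{a'f}\le\frac{f_0}{F_h}.
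\]
The last step uses $a'f\ge a_hF_h$, which follows from (a) and $f\ge0$.
\end{proof}

\subsection{Sharp bounds}\label{pf:box}

\begin{proof}[Proof of Proposition~\ref{p:box}]
Write $y_h=\Ex_e[\one_I\beta(h)\mid X]\ge0$, so that $\xi_h=\bar y_h/\bar f_0$.

(a) Apply the proof of Proposition~\ref{p:late} to $a^{(h)}$. It gives $R_h=\Ex_e[\sum_kb_k\beta(k)\mid X]$, with all $b_k\ge0$ and $b_h=P_e(I\mid\mathcal G)$. Hence $R_h\ge y_h\ge0$. For attainment, use Lemma~\ref{lem:build} with $c=0$, $Q_k=q$, and $R_k$ in the role of $y_k$. By \eqref{eq:rec}, $\tilde r=r$.

(b) Only impact compliers contribute to the reduced form. Therefore
\begin{align*}
y_h-r_h&=\Ex_e\Big[\one_I\sum_{k<h}\beta(k)\one\{W=h-k\}\Bigm|X\Big],\\
C_{h-1}&=\Ex_e\Big[\one_I\sum_{k<h}\beta(k)\one\{W\ge h-k\}\Bigm|X\Big]\ge0.
\end{align*}
The hazard bounds hold given $\beta$, and $\beta\ge0$. Thus $\lambda^-C_{h-1}\le y_h-r_h\le\lambda^+C_{h-1}$. Together with $y_h\ge0$, this places $\xi$ in the rectangle.

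Conversely, take any point in the rectangle. For each $h$, a convex combination $y^*_h$ of the functions $(r_h+\lambda^-C_{h-1})_+$ and $r_h+\lambda^+C_{h-1}$ has the required mean. By the bounds just proved, the first function does not exceed the second. So $y_h^*\ge0$ and
\[
y^*_h=r_h+\eta_hC_{h-1}
\]
for a measurable $\eta_h(X)\in[\lambda^-,\lambda^+]$. Put $\eta_h=\lambda^+$ for $h>H$, and let $Q_k$ have hazard $\eta_{k+j}$ at delay $j$. Apply Lemma~\ref{lem:build} with $c=0$, $y^*_k$ and $Q_k$. The partial sums of $\tilde r$ are
\[
\tilde C_h=\sum_{k\le h}y^*_k\prod_{i=k+1}^h(1-\eta_i).
\]
They satisfy $\tilde C_h=y^*_h+(1-\eta_h)\tilde C_{h-1}$. By the choice of $\eta_h$, the sums $C_h$ satisfy the same recursion. Hence $\tilde r=r$, and the point is attained.
\end{proof}

\subsection{Other proofs}\label{pf:other}

\begin{proof}[Proof of Proposition~\ref{p:point}]
(a) Monotonicity gives $\Delta_j=0$ almost surely for $1\le j\le h$. Through horizon $h$, only impact compliers are affected. Each has $h+1$ treated periods with exposure and $h$ without. With $a_j=\one\{j\le h\}$, the right side of \eqref{eq:key} is $\one_I\{\beta(h)+\gamma(e)\}$. The summed first stage is $P_e(I)$.

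(b) For each unit, the discounted reduced form is $w\sum_k\rho^k\beta(k)$ and the discounted first stage is $w/(1-\rho)$. Boundedness allows us to exchange sums and expectations.

(c) If $G^1=G^0$, the unit contributes nothing. Otherwise $G^0=G^1+L$ is finite almost surely. For $h\ge G^0$, the unit's summed reduced form is $\sum_{k=h-G^0+1}^{h-G^1}\beta(k)$, which tends to $L\beta(\infty)$. For every $h$, the summed reduced form is bounded by a constant times $L$, and the summed first stage is at most $L$. Dominated convergence gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:inf}]
Let $\theta_n=a'\bar r_n/a'\bar f_n$ and $\ell_n=b(\theta_n)/\|b(\theta_n)\|$. Then $\ell_n'm_n=0$. The set $\mathcal C_n$ covers $\theta_n$ exactly when
\[
\{\ell_n'\sqrt n(\hat m-m_n)\}^2\le\chi^2_{1,1-\alpha}\,\ell_n'\hat\Sigma\ell_n.
\]
Every subsequence has a further subsequence along which $\ell_n$ converges to a unit vector. Along it, Slutsky's theorem shows that this event has probability tending to $1-\alpha$.
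\end{proof}

\end{document}
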